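\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amsfonts}
\usepackage{url}
\usepackage{cite}
\usepackage[british]{babel}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{ex}{Example}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{The Capacity of Private Randomness Agreement in Quantum Key Distribution Networks with One Honest Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private randomness agreement (PRA) allows two participants with a public, authenticated channel to agree on a secret key over parallel channels of which only one is honest. We determine the optimal key rate when the parallel channels are replaced by an arbitrary synchronous network, and an active adversary controls everything except one unknown path from a given family. Relays can authenticate only their neighbours, and the protocol may not abort. The capacity is $\min_e c_e/\nu_e$, where $c_e$ is the key rate of link $e$, and $\nu_e$ is the matching number of a bipartite graph formed by the paths through $e$. It is attained with perfect privacy. The formula also holds for quantum repeaters, with $c_e$ the two-way secret key capacity of the link. As an application, we consider a chain of $L\geq2$ stations of $n$ relays, with consecutive stations fully linked at unit rate and at most $t<n$ corruptions per station. Its capacity is at least $1$ if $t<n/2$, and decays exponentially in $L$ otherwise. The factors $\nu_e$ disappear if the relays can authenticate one of the participants.
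\end{abstract}

\section{Introduction}
The key rate of a direct optical link decays exponentially with its length~\cite{PLOB}, so long-distance quantum key distribution (QKD) relies on networks of relays. If all relays are trusted, the optimal rate of such a network is given by a minimum cut~\cite{Pirandola19}. If some may be malicious, the usual remedy is to split the key between vertex-disjoint paths~\cite{Salvail}. Christensen and Popovski~\cite{CP} formalised the resulting task as \emph{private randomness agreement} (PRA). Alice and Bob are joined by $n$ channels and by a public, authenticated channel, and they must end up with a common secret key whatever the adversary does. One honest channel suffices for this, whereas an honest majority is needed without the public channel~\cite{DDWY}.

The case of parallel channels is well understood. The corresponding problem for messages is known as secure message transmission with public discussion~\cite{FW,GO}, and both its round complexity~\cite{Shi} and the order of its communication cost~\cite{GGO} have been determined. Reducing a network to $n$ disjoint paths, however, discards much of its resilience. One corrupted relay on each of these paths defeats the protocol, even if many honest routes remain. In a network, the natural form of the guarantee in~\cite{CP} is that \emph{any} honest path should suffice. This is feasible, since every path can be treated as a channel. But the paths now compete for the same links, and the question is what key rate is possible.

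We answer this question for every network and every family $\cP$ of paths, one of which is promised to be honest. As in~\cite{Salvail}, the relays can authenticate only their neighbours. Theorem~\ref{thm:main} states that the capacity is
\[
  \min_e \frac{c_e}{\nu_e}.
\]
Here $c_e$ is the key rate of link $e$, and $\nu_e$ is the largest number of paths in $\cP$ through $e$ that differ pairwise both on Alice's side of $e$ and on Bob's side. The reason is that the adversary can simulate further pairs of participants, each with its own public channel. Link $e$ can be confronted with $\nu_e$ such pairs without knowing which one is real, and it must then supply all of them with independent keys. Our protocol shows that no attack costs more than this.

Against a passive adversary the capacity is $\min_e c_e$, so $\nu_e$ measures exactly the price of tolerating active attacks. This price can be very high. In a chain of $L\geq 2$ fully linked stations, each containing $n$ relays of which one is honest, unit-rate links give capacity $n^{1-\lfloor L/2\rfloor}$. The decay remains exponential whenever half of each station may be corrupted, and it is absent under an honest majority in each station. Thus, although the public channel makes key agreement feasible without an honest majority, the exponential loss with distance returns. Quantum repeaters do not avoid it. On the other hand, a short authentication key between Alice and each relay removes it completely.

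To our knowledge, no capacity formula was known for general networks in this setting. The closest work is that of Beals and Sanders~\cite{BS}, who reshare a key along a chain of randomly compromised relays at polynomial cost. Their protocol detects tampering, but does not guarantee a key. Detection over disjoint paths is treated in~\cite{Salvail,RSV}, and multipath flooding with partially trusted nodes in~\cite{Solomons}. Sayyari and Langberg~\cite{SL} obtain key capacities against active nodes in highly connected networks, for a number of corruptions bounded in terms of the connectivity. Amir, Bunn, and Ostrovsky~\cite{ABO} route efficiently whenever an honest path exists, but use digital signatures for the relays.

Our upper bound combines the covering argument of Fischer, Lynch, and Merritt~\cite{FLM} with the standard bound on secret key agreement~\cite{Maurer,AC}. That an adversary can split unauthenticated parties into separate sessions is the theme of~\cite{BCLPR}. Our protocol borrows additive resharing from~\cite{BS}, hashing after transmission from~\cite{FW,CP}, and the idea of amortising failed blocks from dispute control~\cite{BH}. Dispute control assumes a broadcast channel, and the main difficulty is to manage without one while serving at most $\nu_e$ sessions on each link.

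\section{Problem definition}\label{sec:def}
The network is a simple graph $G=(V,E)$ with $N$ nodes. Two of them are Alice, $A$, and Bob, $B$, and the others are \emph{relays}. A link $e\in E$ provides its two endpoints with a uniform key of $b_e$ bits, independent of all other keys. It also provides them with a reliable, authenticated classical channel of unlimited capacity, which the adversary can read. Alice and Bob have a further channel of this kind, called the \emph{public channel}. The honest relays have no access to it, reflecting that only Alice and Bob can verify its messages. All nodes have private randomness and communicate in a finite number of synchronous rounds. In the end, Alice and Bob must output $\ell$-bit keys $K_A$ and $K_B$.

A non-empty family $\cP$ of simple paths from $A$ to $B$ is known to everyone. Before the execution, a computationally unbounded adversary selects an \emph{honest path} $P\in\cP$. It controls every relay and every link outside $P$. On such a link, it chooses the key held by each endpoint separately, and it may block or forge any message. Its \emph{view} $W$ consists of its randomness and everything it observes.

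\begin{defi}\label{def:security}
For a protocol and a path $P\in\cP$, let $\delta_P$ be the supremum of $\Pr[K_A\neq K_B]$ over all adversaries with honest path $P$. Let $\varepsilon_P$ be the supremum of the statistical distance between $(K_A,W)$ and $(U,W)$, where $U$ is uniform and independent of $W$. The protocol is \emph{perfectly private} if, for every adversary, $K_A$ is uniform and independent of $(W,K_B-K_A)$.

Given link rates $c_e>0$, a rate $R$ is \emph{achievable} if there are protocols with $b_e=\lfloor Tc_e\rfloor$ such that $\liminf \ell/T\geq R$ and $\delta_P,\varepsilon_P\to0$ for all $P\in\cP$ as $T\to\infty$. The \emph{capacity} $C$ is the supremum of the achievable rates.
\end{defi}
Perfect privacy is the notion used in~\cite{CP}, together with uniformity of the key. It implies $\varepsilon_P=0$.

Several threat models are special cases. If $\cP$ consists of $n$ disjoint paths, we obtain the problem in~\cite{CP}. If $\cP$ contains all simple paths, the adversary may corrupt any links and relays that do not separate Alice from Bob. If $\cP$ contains all induced paths, it may corrupt any non-separating set of relays along with their links. Indeed, a shortest path avoiding such a set is induced. Conversely, every link outside an induced path has an endpoint outside it.

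\begin{defi}\label{def:nu}
Let $P\in\cP$ contain the link $e$. The \emph{$A$-trace} of $P$ at $e$ is the part of $P$ from $A$ up to and including $e$. The \emph{$B$-trace} is the part from $B$ up to and including $e$. Paths through $e$ are \emph{separated at $e$} if their $A$-traces are pairwise distinct and their $B$-traces are pairwise distinct. We denote by $\nu_e$ the largest number of paths in $\cP$ that are separated at $e$.
\end{defi}
Equivalently, regard each path through $e$ as an edge joining its two traces. Then $\nu_e$ is the matching number of the resulting bipartite graph. Throughout, minima over $e$ range over the links that lie on some path in $\cP$.

\begin{thm}\label{thm:main}
In the model above, for all $G$, $\cP$, and $(c_e)$,
\[
  C=\min_e \frac{c_e}{\nu_e}.
\]
This rate is achieved by perfectly private protocols that send $o(\ell)$ bits across the public channel.
\end{thm}
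The upper bound is proved in Section~\ref{sec:bound} and the lower bound in Section~\ref{sec:protocol}. A small network illustrates the formula.

\begin{ex}
Let Alice be linked to relays $a_1,a_2$, both of which are linked to $u$. Let Bob be linked to relays $a_3,a_4$, both of which are linked to $v$. Add the link $uv$, give all links rate $1$, and let $\cP$ contain all four paths. Then $\nu_{uv}=2$ and all other $\nu_e$ equal $1$, so $C=1/2$.

The loss occurs on a link whose endpoints are always honest. An adversary controlling $a_2$ and $a_4$ lets them ignore the real participants and serve a simulated pair instead. The relays $u$ and $v$ then see two pairs, each reporting that the other pair's relays are silent. Either pair could be the real one, so each must obtain a key that is hidden from the other.
\end{ex}

When $\cP$ is given as a list, $C$ can be computed in polynomial time by bipartite matching. When $\cP$ is the family of all simple paths, computing $C$ from $G$ and $(c_e)$ is \#P-hard. To see this, take two copies of a connected graph with marked vertices $x\neq y$. Let Alice and Bob be the copies of $x$, join the copies of $y$ by a link of rate $1$, and give all other links rate $N!$. Then $1/C$ is the number of simple paths from $x$ to $y$, and counting these is \#P-complete~\cite{Valiant}.

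\section{Bounding the key rate}\label{sec:bound}
The following bound holds for every key length and any number of rounds. Let $H_2$ be the binary entropy function, and put
\[
  \varphi(x)=x\ell+H_2(\min\{x,1/2\}).
\]
This function is concave and non-decreasing on $[0,1]$.

\begin{prop}\label{prop:converse}
If $P_1,\ldots,P_\nu\in\cP$ are separated at $e$, then every protocol satisfies
\begin{equation}\label{eq:converse}
  b_e\geq\sum_{i=1}^{\nu}\bigl(\ell-\varphi(\delta_{P_i})-\varphi(\varepsilon_{P_i})\bigr).
\end{equation}
In particular, $C\leq c_e/\nu_e$.
\end{prop}
\begin{IEEEproof}
Write $e=uv$. Removing $e$ splits each $P_i$ into a half starting at $u$ and a half starting at $v$. Form a tree whose vertices are the distinct initial segments of the halves starting at $u$, each segment being joined to its one-step extensions. Do the same for $v$, and join the two roots by an edge $\hat e$. Call the resulting tree $\cT$, and label each vertex by the last node of its segment.

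Each $P_i$ corresponds to a path $\hat P_i$ in $\cT$ through $\hat e$. Since the $P_i$ are simple, the neighbours of any vertex of $\cT$ have distinct labels. Since they are separated at $e$, the $2\nu$ ends of the $\hat P_i$ are distinct. These ends are the only vertices labelled $A$ or $B$.

Consider the following experiment. Every vertex of $\cT$ runs the program of its label with independent randomness, and every edge acts as the corresponding link with an independent key. If a program expects a link that is absent at its vertex, it is given an independent key for that link and receives no messages on it. For each $i$, the two ends of $\hat P_i$ have their own public channel. Let $F$ be the list of all messages sent in the experiment.

For every $i$, this experiment is an execution in $G$ against an adversary with honest path $P_i$. Namely, identify the honest nodes with the vertices of $\hat P_i$, and let the adversary simulate all other vertices. An edge that meets $\hat P_i$ without belonging to it leads to a simulated vertex, because $\cT$ is a tree. The edges of this kind at a given vertex correspond to distinct links outside $P_i$, because neighbours have distinct labels. Hence the adversary can supply their keys and messages. Its view $W_i$ determines $F$ and the outputs at both ends of every $\hat P_j$ with $j\neq i$.

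Let $K_{A,i}$ and $K_{B,i}$ be the outputs at the ends of $\hat P_i$. By coupling, there is a uniform $U$, independent of $W_i$, with $\Pr[U\neq K_{A,i}]\leq\varepsilon_{P_i}$. Fano's inequality gives
\begin{equation}\label{eq:fano}
\begin{aligned}
  H(K_{A,i}\mid W_i)&\geq H(U\mid W_i)-H(U\mid K_{A,i})\\
  &\geq \ell-\varphi(\varepsilon_{P_i}),\\
  H(K_{A,i}\mid K_{B,i})&\leq\varphi(\delta_{P_i}).
\end{aligned}
\end{equation}
One of the two outputs is produced on the $u$-side of $\hat e$. Call it $K_i$, and call the other $K_i'$. The tuple $Z_i=(F,(K_j,K_j')_{j<i})$ is a function of $W_i$, so the chain rule and \eqref{eq:fano} imply
\begin{align}
  I\bigl((K_i)_i;(K_i')_i\mid F\bigr)&\geq\sum_{i}I(K_{A,i};K_{B,i}\mid Z_i)\nonumber\\
  &\geq\sum_i\bigl(\ell-\varphi(\varepsilon_{P_i})-\varphi(\delta_{P_i})\bigr).\label{eq:chain}
\end{align}

Finally, let $X$ and $Y$ comprise all keys and randomness on the $u$-side and the $v$-side, respectively. They have only the key of $\hat e$ in common, so $I(X;Y)=b_e$. Every message is a function of the earlier messages and one of $X$ and $Y$. Conditioning on such a message cannot increase the mutual information, whence $I(X;Y\mid F)\leq b_e$~\cite{Maurer,AC}. As $(K_i)_i$ is a function of $(X,F)$ and $(K_i')_i$ is a function of $(Y,F)$, the left-hand side of \eqref{eq:chain} is at most $b_e$.
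\end{IEEEproof}
The attack only requires the adversary to run at most $\nu N$ copies of honest programs. We also note that a secret of $o(T)$ bits shared in advance by Alice and Bob does not affect the bound on $C$, as it increases $I(X;Y)$ by only $o(T)$.

\section{A capacity-achieving protocol}\label{sec:protocol}
The key is generated in blocks. In each block, the links transmit random vectors chosen such that the vectors at every relay sum to zero. In characteristic two, the sums at Alice and Bob then agree, and one honest path keeps them secret. Afterwards, the nodes report hashes of their vectors to Alice.

Two difficulties arise. First, different paths may deliver conflicting reports from the same relay. Alice then treats the conflicting versions as different relays, and stores the evidence in a \emph{log}. A relay that reads the log can tell which version it is. Second, the relays may be shown false logs. A link therefore serves every log that reaches it from both ends of some path, and there are at most $\nu_e$ of these.

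Fix an integer $m\geq2$, and let
\[
  D=N|\cP|^2,\qquad s=\lceil3\log_2m\rceil,\qquad q=2^s.
\]
There will be $m+D$ blocks. For $r\in\F_q$ and $x\in\F_q^{m+1}$, we use the polynomial hash $h_r(x)=\sum_{i=0}^m x_ir^i$, which is linear in $x$. Constants in the $\mathcal O$-notation may depend on $G$ and $\cP$.

\subsection{Logs}
A log $\lambda$ is a sequence of \emph{records}. It determines a set of \emph{live} paths and a graph $\Gamma(\lambda)$, which is Alice's picture of the network. We define these notions together, by induction on the length of the log. In the empty log, all paths in $\cP$ are live.

Every record of $\lambda$ contains a report $R_{P,v}$ for each live path $P$ and each node $v$ on $P$. The sequence of these reports is the \emph{history of $v$ on $P$}. The vertices of $\Gamma(\lambda)$ are the pairs $(v,S)$, where $S$ is a maximal non-empty set of live paths through $v$ on which $v$ has the same history. The \emph{lift} of a live path $P$ is obtained by replacing each of its nodes $v$ by the vertex $(v,S)$ with $P\in S$. Two vertices are adjacent in $\Gamma(\lambda)$ if they are consecutive on some lift.

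\begin{defi}\label{def:record}
A \emph{report} for a vertex $(v,S)$ of $\Gamma(\lambda)$ is a pair $(\rho,y)$. Here $\rho$ maps $S$ to $\F_q\cup\{\bot\}$, and $y$ maps the edges at $(v,S)$ to $\F_q$. If $v$ is a relay, the values of $y$ must sum to zero.

A \emph{record} for $\lambda$ consists of a block number, a challenge $r\in\F_q$, and reports $R_{P,v}$ for the vertices on the lift of each live path $P$. The reports $R_{P,A}$ and $R_{P,B}$ must not depend on $P$. The record \emph{exposes} $P$ if
\begin{enumerate}
\item some $R_{P,v}$ has $\rho(P)\neq r$, or
\item every $R_{P,v}$ has $\rho\equiv r$, but the reports of two consecutive nodes of $P$ assign different values to the edge between them on the lift of $P$.
\end{enumerate}
The record is \emph{clean} if it exposes no path and if $R_{P,v}=R_{Q,v}$ for every vertex $(v,S)$ and all $P,Q\in S$.
\end{defi}
A log is extended by appending a record for it that is not clean, and the exposed paths then cease to be live. This completes the induction.

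If some path is live, Alice and Bob each have exactly one vertex in $\Gamma(\lambda)$. Every vertex other than Bob's can be reached from Alice's in fewer than $N$ steps without passing Bob's. By a fixed rule, we choose a breadth-first spanning tree of $\Gamma(\lambda)$ with Bob's vertex removed, rooted at Alice's vertex.

\begin{prop}\label{prop:length}
A log contains at most $D$ records.
\end{prop}
\begin{IEEEproof}
Count the triples $(v,P,Q)$ such that $P$ and $Q$ are live paths, possibly equal, on which $v$ has the same history. Initially there are at most $D$, and appending a record creates none. A record that exposes $P$ removes $(A,P,P)$. A record with $R_{P,v}\neq R_{Q,v}$ for two paths through the same vertex removes $(v,P,Q)$.
\end{IEEEproof}
Consequently, logs can be encoded as strings of a fixed length $\mathcal O(s)$.

\subsection{The protocol and its analysis}
The protocol is given in Figure~\ref{prot:main}. All messages have fixed formats, and missing messages are replaced by default values. Only the vectors in Step~\ref{st:flow} are encrypted. In the analysis, $P^\ast$ denotes the honest path, and we call the log $\lambda_j$ held by Alice and Bob in block $j$ the \emph{true log}.

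\begin{figure*}[t]
\small
\rule{\linewidth}{1.5pt}
\begin{center}\textbf{Protocol~\ref{prot:main}}\end{center}
Let $\lambda_1$ be the empty log. For $j=1,2,\ldots,m+D$, the nodes perform the following steps.
\begin{enumerate}
\item\label{st:log} Alice sends $\lambda_j$ along all $A$-traces, and Bob sends it along all $B$-traces. Exactly one value crosses the last link of each trace, and a relay forwards the value received for a trace to all traces extending it by one link. A log $\lambda$ is \emph{admissible} on the link $e$ if, for some $P\in\cP$ through $e$, the values for both traces of $P$ at $e$ equal $\lambda$.

\item\label{st:vertex} For each log $\lambda$ admissible on one of its links, node $v$ looks for \emph{its vertex} in $\Gamma(\lambda)$. This is the vertex $(v,S)$ whose history agrees with what $v$ actually did: for each record of $\lambda$, with block number $i$ and preceded by the log $\lambda'$, the entry of the history is the report that $v$ produced for $\lambda'$ in block $i$. If there is no such vertex, $v$ ignores $\lambda$. Otherwise, it announces its vertex on all of its links on which $\lambda$ is admissible. Such a link \emph{carries} an edge of $\Gamma(\lambda)$ if this edge joins the vertices announced by the two endpoints.

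\item\label{st:flow} The following is done separately for each $\lambda$. On every carried edge outside the spanning tree, the endpoint that comes first in a fixed ordering of $V$ sends a fresh uniform vector from $\F_q^{m+1}$. Then, for $d=N-1,\ldots,1$, every relay whose vertex has depth $d$ sends on its parent edge, if this is carried, the sum of the vectors on its other carried edges. In each block, link $e$ sets aside $\nu_e$ one-time pads of $(m+1)s$ bits, and the $i$'th pad encrypts the vector for the $i$'th admissible log in lexicographic order. Alice and Bob let $x_A$ and $x_B$ be the sums of the vectors on their carried edges of $\Gamma(\lambda_j)$.

\item\label{st:challenge} Alice samples $r_j\in\F_q$ uniformly. She sends it across the public channel and, separately, along every path in $\cP$.

\item\label{st:report} For each $\lambda$ for which it found a vertex $(v,S)$, node $v$ produces a report $(\rho,y)$. For $Q\in S$, it sets $\rho(Q)=\bot$ if some edge at $(v,S)$ on the lift of $Q$ is not carried. Otherwise, $\rho(Q)$ is the challenge received along $Q$, where Alice and Bob always use $r_j$. If $\rho$ is constant with value $r\in\F_q$, then $y$ assigns to each edge at $(v,S)$ the hash $h_r$ of its vector. Otherwise, $y\equiv0$. Each relay sends its list of logs and corresponding reports to Alice along every path in $\cP$ containing it. Bob sends his report across the public channel.

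\item\label{st:record} Alice forms a record for $\lambda_j$ from $j$, $r_j$, her own report, Bob's report, and the reports $R_{P,v}$ for $\lambda_j$ that arrived along the live paths $P$. A missing or malformed report is replaced by $\rho\equiv\bot$, $y\equiv 0$. She sends the record across the public channel. If it is clean, the block is \emph{accepted} and $\lambda_{j+1}=\lambda_j$. Otherwise, $\lambda_{j+1}$ is $\lambda_j$ with the record appended.
\end{enumerate}
Alice outputs coordinates $1,\ldots,m$ of $x_A$ from each of the first $m$ accepted blocks, discarding coordinate $0$. Bob does the same with $x_B$.

\rule{\linewidth}{1.5pt}
\caption{Key agreement when one unknown path in $\cP$ is honest. The key has length $\ell=m^2s$. Each node decides from its own view which logs are admissible and which edges are carried.}
\label{prot:main}
\end{figure*}

\begin{prop}\label{prop:cost}
Protocol~\ref{prot:main} is well defined, always outputs keys of length $\ell=m^2s$, and uses at most $\nu_e(m+D)(m+1)s$ key bits on link $e$. On the links of $P^\ast$, no pad is used twice, and both endpoints hold the same vector for every carried edge.
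\end{prop}
\begin{IEEEproof}
An endpoint of $e$ sees one value for each trace at $e$. For each log that it finds admissible, choose a path whose two traces both have this value. Different logs give paths with different $A$-traces and different $B$-traces, so the chosen paths are separated at $e$. Thus at most $\nu_e$ logs are admissible, and the pads suffice.

The endpoints of an honest link see the same values and announcements. They therefore agree on the admissible logs, on the edge carried for each of them, and on the sender for this edge. Exactly one vector is sent for each carried edge. Finally, at most $D$ blocks are rejected by Proposition~\ref{prop:length}, so at least $m$ are accepted.
\end{IEEEproof}

\begin{prop}\label{prop:invariant}
In every block $j$, the path $P^\ast$ is live in $\lambda_j$. The vertex that an honest node finds in $\Gamma(\lambda_j)$ lies on the lift of $P^\ast$, and the links of $P^\ast$ carry the edges of this lift.
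\end{prop}
\begin{IEEEproof}
We show by induction that $P^\ast$ is live, and that the history of each honest node on $P^\ast$ consists of the reports it produced for the true log in the rejected blocks. This is clear for $j=1$.

Assume that it holds in block $j$. Both traces of $P^\ast$ at any of its links deliver $\lambda_j$, so $\lambda_j$ is admissible on all of these links. By the hypothesis, each honest node finds the vertex on the lift of $P^\ast$ in Step~\ref{st:vertex}. Consecutive vertices on the lift are adjacent, so its edges are carried. This gives the assertions of the proposition for block $j$.

The challenge travels unchanged along $P^\ast$, so every honest report for $\lambda_j$ has $\rho(P^\ast)=r_j$. These reports are well formed. Indeed, if a relay has $\rho\equiv r_j$, then all edges at its vertex are carried, including the parent edge. Its vectors then sum to zero, and so do their hashes. In the remaining case $y\equiv0$. Hence $R_{P^\ast,v}$ is the report that $v$ produced.

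It follows that the first condition for exposing $P^\ast$ fails. So does the second: if all honest nodes have $\rho\equiv r_j$, the endpoints of each honest link apply $h_{r_j}$ to the same vector. Thus the hypothesis holds in block $j+1$.
\end{IEEEproof}

\begin{prop}\label{prop:reliable}
In Protocol~\ref{prot:main}, Alice and Bob output different keys with probability at most $(m+D)/m^2$.
\end{prop}
\begin{IEEEproof}
Suppose that the record in block $j$ is clean. Then it assigns a single report $(\rho,y)$ to each vertex $(v,S)$. No path in $S$ is exposed, so $\rho\equiv r_j$. Every edge of $\Gamma(\lambda_j)$ lies on the lift of a live path, and as this path is not exposed, both ends of the edge assign it the same value.

Now add all values of $y$ over all vertices. Each edge is counted twice, so the total is zero. Each relay vertex contributes zero, while Alice and Bob contribute $h_{r_j}(x_A)$ and $h_{r_j}(x_B)$. Hence $h_{r_j}(x_A-x_B)=0$.

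The vectors $x_A$ and $x_B$ are fixed before $r_j$ is sampled. If they differ, acceptance requires $r_j$ to be a root of a given non-zero polynomial of degree at most $m$. This has probability at most $m/q\leq 1/m^2$, and the claim follows from the union bound.
\end{IEEEproof}

\begin{prop}\label{prop:private}
Protocol~\ref{prot:main} is perfectly private.
\end{prop}
\begin{IEEEproof}
No pad on an honest link is used twice. The ciphertexts on these links are therefore uniform and independent of the plaintexts, and we may regard them as part of the adversary's randomness.

For each block $j$ and each link $e$ of $P^\ast$, let $\xi_{j,e}$ be the uniform vector that is sent on $e$ for the true log in case $e$ carries an edge outside the spanning tree. We sample all $\xi_{j,e}$ in advance, whether they are used or not. Fix all other randomness, including that of the adversary and the challenges $r_j$.

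Take arbitrary $w_1,\ldots,w_{m+D}\in\F_q^m$. Let $z_j\in\F_q^{m+1}$ have $w_j$ in coordinates $1,\ldots,m$, with coordinate $0$ chosen such that $h_{r_j}(z_j)=0$. We compare the execution using $(\xi_{j,e})$ with the one using $(\xi_{j,e}+z_j)$. We claim that all transmissions are the same, except that in block $j$ the vectors for the true log on the links of $P^\ast$ are shifted by $z_j$.

We use induction over the rounds. Steps~\ref{st:log}, \ref{st:vertex}, \ref{st:challenge}, and \ref{st:record} do not involve the vectors, and neither do the computations for other logs. In Step~\ref{st:flow}, the claim holds by construction for edges outside the spanning tree. By Proposition~\ref{prop:invariant}, an honest relay has exactly two carried edges on links of $P^\ast$. If its parent edge is one of them, the sum that it sends has one shifted term and is shifted by $z_j$. If not, the sum has two shifted terms and is unchanged. In Step~\ref{st:report}, an honest node has $\rho(P^\ast)=r_j$. It therefore either reports $y\equiv0$ or hashes with $h_{r_j}$, and in both cases its report is unchanged. This proves the claim.

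Alice and Bob each have exactly one link on $P^\ast$, so $x_A$ and $x_B$ are both shifted by $z_j$. The shift thus preserves the distribution of $(\xi_{j,e})$, the view $W$, and the difference $K_B-K_A$. It adds to $K_A$ the vectors $w_j$ of the first $m$ accepted blocks, and $W$ determines which blocks these are. As the $w_j$ are arbitrary, the distribution of $K_A$ given $(W,K_B-K_A)$ is invariant under all translations, and hence uniform.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Proposition~\ref{prop:converse}. For the lower bound, take the largest $m$ such that $\nu_e(m+D)(m+1)s\leq\lfloor Tc_e\rfloor$ for all $e$. As $T\to\infty$, we have $m\to\infty$ and $\ell/T=m^2s/T\to\min_e c_e/\nu_e$. Propositions~\ref{prop:cost}, \ref{prop:reliable}, and \ref{prop:private} show that this rate is achieved with perfect privacy. The public channel transmits $\mathcal O(s)$ bits per block, which is $\mathcal O(ms)=o(\ell)$ in total.
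\end{IEEEproof}
A relay handles at most $N|\cP|$ logs per block, so the unencrypted traffic on each link is also $\mathcal O(ms)$. The protocol therefore makes no use of the unlimited classical capacity: an honest link $e$ transmits at most $\nu_e\ell+o(\ell)$ bits altogether.

\section{Application in QKD networks}
\subsection{The cause of the loss}
The factors $\nu_e$ arise only because the relays cannot recognise the real participants.

\begin{prop}\label{prop:variants}
The capacity equals $\min_e c_e$ under each of the following changes to the model.
\begin{enumerate}
\item The adversary is passive, meaning that it learns everything outside the honest path but alters nothing.
\item The relays reliably receive what Alice sends across the public channel.
\item Alice initially shares an independent secret key of suitable length $o(T)$ with each relay.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
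In the first case, only the true log is ever admissible. In the second, the relays can compute the true log from Alice's records, and we declare it to be the only admissible one. In both cases one pad per link and block suffices, and the analysis is unchanged.

In the third case, Alice attaches to $\lambda_j$ an $s$-bit tag for each relay, computed with a fresh strongly universal hash function~\cite{WC}. This takes $\mathcal O(ms)=o(T)$ secret bits per relay. An honest relay receives the true log with a valid tag along $P^\ast$, and it checks at most $|\cP|$ values per block. Except with probability $N|\cP|(m+D)/q=o(1)$, no honest relay ever accepts another log, and the execution proceeds as in the second case.

For the upper bound, take a passive adversary whose honest path contains $e$. Let $Z$ comprise the keys and randomness that it knows initially, and let $X$ and $Y$ comprise those held by the two halves of the path. Then $I(X;Y\mid Z)\leq b_e+o(T)$. As in the proof of Proposition~\ref{prop:converse}, this bounds $I(K_A;K_B\mid F,Z)$, which is at least $\ell-\varphi(\delta_P)-\varphi(\varepsilon_P)$.
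\end{IEEEproof}

\subsection{A chain of stations}
Let $G_{n,L}$ consist of $L\geq2$ stations with $n$ relays each. Every relay is linked to all relays in the adjacent stations. Alice is linked to all relays in the first station, and Bob to all relays in the last. All links have rate $1$, and corrupting a relay gives control of its links.

\begin{prop}\label{prop:chain}
Let $C_t$ be the capacity of $G_{n,L}$ when the adversary may corrupt up to $t<n$ relays in each station, and let $k=\lfloor L/2\rfloor-1$.
\begin{enumerate}
\item If $t=n-1$, then $C_t=n^{-k}$.
\item If $t\geq n/2$, then $g=\lfloor n/(n-t)\rfloor\geq2$ and
\[
  n^{-k}\leq C_t\leq (n-t)^2g^{-k}.
\]
\item If $t<n/2$, then $C_t\geq1$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
Let $\cP$ consist of the paths that visit each station once. These are induced, so the case $t=n-1$ is the model of Section~\ref{sec:def}. A link between stations $i$ and $i+1$ has $n^{i-1}$ $A$-traces and $n^{L-i-1}$ $B$-traces, and every combination occurs. Hence $\nu_e=n^{\min\{i-1,L-i-1\}}$, whose maximum is $n^k$. The links at Alice and Bob have $\nu_e=1$. Theorem~\ref{thm:main} gives the first claim, and thereby the lower bound in the second.

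For the upper bound, choose $g$ disjoint groups of $n-t$ relays in each station. Merge each group into one node, which runs the programs of its members and treats the ungrouped relays as silent. Any protocol for $G_{n,L}$ then becomes a protocol for $G_{g,L}$ with rate $(n-t)^2$ on the links between stations. An adversary leaving one path of $G_{g,L}$ honest can be realised in $G_{n,L}$ by corrupting $t$ relays per station, so the errors do not increase. The bound follows from Proposition~\ref{prop:converse}.

If $t<n/2$, Alice also sends her public messages to the first station. Each relay in a later station adopts the majority value from the preceding station. All honest relays then receive her messages correctly. Since some path in $\cP$ is honest, the second case of Proposition~\ref{prop:variants} applies.
\end{IEEEproof}
For instance, $40$ stations with two relays each, one of them corrupted, give capacity $2^{-19}$. Against a passive adversary the capacity is $1$.

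The threshold at one half remains when the corruptions are random, as they are in~\cite{BS}.

\begin{prop}\label{prop:random}
Let each relay of $G_{n,L}$ be corrupted independently with probability $\gamma$. Let $\delta$ and $\varepsilon$ be the worst-case errors of a protocol for a given corrupted set, averaged over this set. If $\gamma\geq1/2$, then every protocol with $b$ key bits per link satisfies
\[
  n^2b\geq2^{\lfloor L/2\rfloor-1}\bigl(\ell-\varphi(\delta)-\varphi(\varepsilon)\bigr).
\]
If $\gamma<1/2$, there are protocols with $\ell/b\to1$ and $\delta,\varepsilon\leq L\exp(-2n(1/2-\gamma)^2)+o(1)$ as $b\to\infty$.
\end{prop}
\begin{IEEEproof}
If $\gamma\geq1/2$, assign each relay independently to the first group of its station, to the second, or to neither, with probabilities $1-\gamma$, $1-\gamma$, and $2\gamma-1$. Merging the groups as above gives a protocol for $G_{2,L}$ with at most $n^2b$ key bits per link. For each fixed path visiting every station of $G_{2,L}$ once, the union of its groups is distributed as the set of honest relays. The bound follows by averaging \eqref{eq:converse} over the assignment and using that $\varphi$ is concave and non-decreasing.

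If $\gamma<1/2$, Hoeffding's inequality shows that all stations have an honest majority except with probability $L\exp(-2n(1/2-\gamma)^2)$. We then use the protocol from the last part of Proposition~\ref{prop:chain}.
\end{IEEEproof}

\subsection{Quantum repeaters}
Suppose that each link, instead of providing a key, provides $T$ uses of a quantum channel whose environment is held by the adversary. The classical channels are as before, and the adversary fully controls the quantum channels outside the honest path. All nodes may perform arbitrary quantum operations, including entanglement swapping, and $\varepsilon_P$ is measured in trace distance.

\begin{prop}\label{prop:quantum}
Let $c_e\in(0,\infty)$ be the secret key capacity of the quantum channel $e$ assisted by two-way public communication. Then the capacity of the quantum network is $\min_e c_e/\nu_e$.
\end{prop}
\begin{IEEEproof}
For the lower bound, each link first distils a key at a rate arbitrarily close to $c_e$, and an endpoint whose distillation fails uses the all-zero key. Up to a vanishing trace distance, the keys on $P^\ast$ are ideal and independent of everything else. We then run Protocol~\ref{prot:main}. Its messages are classical, so an unbounded classical adversary can simulate a quantum one, and the analysis applies.

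For the upper bound, run the experiment from Proposition~\ref{prop:converse} with $\nu=\nu_e$ and with quantum programs and links. Regard the two sides of $\hat e$ as two laboratories. They interact only through $T$ uses of the channel $e$ and through public messages. The adversary with honest path $P_i$ holds these messages, the environment of $\hat e$, and all $K_{A,j}$ with $j\neq i$. By the triangle inequality, $(K_{A,i})_i$ is therefore within $\sum_i\varepsilon_{P_i}$ of a uniform string independent of the messages and the environment. Both laboratories output this string except with probability $\sum_i\delta_{P_i}$. They have thus generated $\nu_e\ell$ secret bits with vanishing error, so every achievable rate $R$ satisfies $\nu_eR\leq c_e$.
\end{IEEEproof}
A pure-loss optical link of transmissivity $\eta_e\in(0,1)$ has $c_e=-\log_2(1-\eta_e)$~\cite{PLOB}. A network of such links with one honest path from $\cP$ therefore has capacity
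\[
  \min_e\frac{-\log_2(1-\eta_e)}{\nu_e}.
\]

\section{Conclusion and open problems}
We determined the capacity of PRA in every network in which one unknown path from a given family is honest, for both classical relays and quantum repeaters. When relays authenticate only their neighbours, an active adversary divides the rate of each link by a matching number. In a chain of stations without honest majorities, this makes the rate decay exponentially with the length. Short authentication keys between Alice and the relays remove the loss, while a short key between Alice and Bob does not.

The overhead of Protocol~\ref{prot:main} is polynomial in $|\cP|$, which may be exponential in $N$. Proposition~\ref{prop:converse} shows that an exponential cost is unavoidable in general, even for a one-bit key with small constant errors. If the relays can authenticate Alice, we have shown that the loss in rate disappears, but not that the overhead does. We do not know whether a short key can then be established with communication polynomial in $N$ whenever an honest path exists.

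Our formula also does not cover adversaries that must leave more than a single path honest. Already for the chain of stations, Proposition~\ref{prop:chain} locates the threshold for exponential decay but leaves the exact capacity open for $0<t<n-1$.

\end{document}
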